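\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[letterpaper,margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\FWER}{\operatorname{FWER}}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathrm e}

\title{What Is Retesting Worth?\\ Sharp Bounds on the Cost of One-Pass Gatekeeping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Retesting allows evidence from later families of hypotheses to change decisions on earlier ones. One-pass procedures forbid this feedback. We determine its worth, measured by the factor by which the level of a one-pass procedure must be raised to match a given procedure. The results apply to every procedure that controls the familywise error rate under arbitrary dependence. If the families are independent under the design alternative, a factor of order $\log\log(1/\eps)$ retains a fraction $1-\eps$ of the power of every hypothesis, whatever the number, sizes and order of the families. For monotone procedures under a common-factor alternative, a factor of order $1/\eps$ limits the loss of power to $\eps$. Under general dependence, retesting can be worth a factor of order $m$, the number of families. Reproducing every rejection on every data set costs a factor of order $\min(m,\sqrt n)$ for $n$ hypotheses, when the families are suitably ordered. All four rates are sharp. For sequentially rejective Bonferroni procedures, the cost of reproducing every rejection is obtained exactly.
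\end{abstract}

\section{Introduction}\label{sec:intro}

When the objectives of a clinical trial form ordered families, the protocol must state whether a secondary result may alter a primary conclusion. Classical gatekeeping procedures do not allow this. They satisfy the \emph{independence condition}, under which decisions on a family are unaffected by the $p$-values of later families \citep{dtw2008}. We call such procedures \emph{one-pass}, to avoid confusion with stochastic independence. The layered graphs of \citet{qyg2026} are one-pass, as are online testing procedures \citep{tian2021,fischer2024}.

A second line of work gives up this condition in exchange for power. \citet{guilbaud2007} and \citet{dkt2011} revisit earlier families once the last one has been rejected in full. Graphs with cycles \citep{bretz2009} and superchain procedures \citep{kd2013} allow more general feedback. \citet{qgs2016} introduced a family-level Bonferroni procedure that retests after partial rejections, and proved that it controls the familywise error rate (FWER) under arbitrary dependence. In their simulations, retesting added up to about three percentage points of average power to the first forward pass.

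A comparison of this kind does not show what the feedback itself is worth. A different retesting rule might gain much more, and a different one-pass rule might lose much less. The underlying question is how far the class of all one-pass procedures falls short of the class of all valid procedures. We know of no general bounds for this gap.

This paper answers the question up to constant factors. Given any procedure of level $\alpha$, we ask for the smallest $K$ such that a one-pass procedure of level $K\alpha$ performs as well. Table~\ref{tab:summary} lists the worst-case values of this \emph{level factor}. Error control is always required under arbitrary dependence. Assumptions on dependence concern only the alternative at which power is evaluated.

\begin{table}[htbp]
\centering\small
\caption{Worst-case level factors for $n$ hypotheses in $m$ families.}\label{tab:summary}
\begin{tabular}{llll}
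\toprule
What must be matched & Testing order & Level factor & Theorem\\
\midrule
Power within $\eps$, independent families & prescribed & $\Theta(\log\log(1/\eps))$ & \ref{thm:main}, \ref{thm:loglog}\\
Power within $\eps$, common factor (monotone rules) & prescribed & $\Theta(1/\eps)$ & \ref{thm:factor}\\
Half of the average power, any alternative & best & $\Theta(m)$ & \ref{thm:dependent}, \ref{thm:sqrt}\\
Every rejection on every data set & best & $\Theta(\min(m,\sqrt n))$ & \ref{thm:sqrt}\\
\bottomrule
\end{tabular}
\end{table}

The upper bounds rest on a converse to the usual construction of gatekeeping procedures. Error rate functions are normally used to prove that a procedure is valid. We show that every valid procedure obeys a budget constraint on the error rate functions of its families, however it was constructed.

Section~\ref{sec:prelim} sets out the framework and states this constraint. Section~\ref{sec:main} contains the main theorems, Section~\ref{sec:examples} evaluates the cost in examples, and Section~\ref{sec:factor} treats common-factor alternatives. Limitations are discussed in Section~\ref{sec:conclusion}. All proofs appear in the Appendix.

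\section{Preliminaries}\label{sec:prelim}

\subsection{Motivating examples}

\begin{example}[Primary and secondary endpoints]\label{ex:two}
\citet{qgs2016} assign levels $0.04$ and $0.01$ to a primary and a secondary family. Primary rejections raise the secondary level, and secondary rejections trigger a new test of the primary family. Suppose that the primary conclusions must instead be final before the secondary data are examined. What overall level is needed so that no rejection is lost?
\end{example}

\begin{example}[Two-way chain]\label{ex:chain}
Place $H_1,\dots,H_n$ on a line. Test the leftmost and rightmost unrejected hypotheses at level $\alpha/2$ each, adding the levels if they coincide, and repeat. This is the graphical procedure on a path with transfers between neighbors. It uses only two tests at a time, but no single testing order agrees with both of its directions.
\end{example}

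\subsection{Notation and definitions}

Let $N=\{1,\dots,n\}$ be partitioned into nonempty families $F_1,\dots,F_m$, listed in testing order. For $J\subseteq N$, write $J_i=J\cap F_i$ and $J_{\le i}=J_1\cup\dots\cup J_i$, and define $J_{<i}$ similarly. For $p\in[0,1]^n$, let $p^{(i)}$ contain the coordinates in $F_i$ and $p^{(-i)}$ the others.

A law of $p$ is \emph{$I$-null} if $\Pr(p_j\le u)\le u$ for all $j\in I$ and $u\in[0,1]$. The remaining marginals and the dependence are unrestricted. A \emph{procedure} is a Borel map $\phi$ from $[0,1]^n$ to rejection sets $\phi(p)\subseteq N$, and
\[
\FWER(\phi)=\max_{I\subseteq N}\ \sup_{I\text{-null laws}}\Pr\{\phi(p)\cap I\ne\varnothing\}.
\]
It has \emph{level} $\alpha$ if $\FWER(\phi)\le\alpha$. Throughout, $0<\alpha<1$.

A procedure is \emph{monotone} if lowering $p$-values never removes a rejection. It is \emph{one-pass} if $\phi(p)\cap F_i$ depends only on $p^{(1)},\dots,p^{(i)}$ for each $i$. We say that $\psi$ \emph{contains} $\phi$ if $\psi(p)\supseteq\phi(p)$ for every $p$. The \emph{power} for $H_j$ is $\Pr\{j\in\phi(p)\}$ under a specified \emph{design law} $P$, and \emph{average power} is its mean over $j$.

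A \emph{random design} is a one-pass procedure drawn at random, independently of the data. Its power is averaged over the draw. In our upper bounds, every draw satisfies the stated FWER bound. Our lower bounds hold even if the error probability is also averaged over the draw.

\subsection{Error rate functions and the budget constraint}

A \emph{component} for $F_i$ is a map $\chi$ from $[0,1]^{F_i}$ to subsets of $F_i$. For $J\subseteq F_i$, a \emph{$J$-packing} for $\chi$ is a finite list of atoms $(x_k,y_k,j_k)$. Each atom has a mass $x_k\ge0$, a point $y_k\in[0,1]^{F_i}$ and a label $j_k\in J\cap\chi(y_k)$, and we require
\[
\sum_k x_k\ind\{y_{kj}\le u\}\le u\qquad(j\in J,\ u\in[0,1]).
\]
Let $e(\chi,J)$ be the supremum of the total mass of a $J$-packing, and put
\[
c(\chi,J)=\max_{J'\subseteq J}e(\chi,J').
\]
By Lemma~\ref{lem:erf}, $e(\chi,J)$ is the worst-case probability of a rejection in $J$ when the hypotheses in $J$ are true. It is thus the error rate function of \citet{dtw2008} under arbitrary dependence, and $c$ is its least monotone majorant. For Bonferroni testing at level $a$, both equal $a|J|/|F_i|$.

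A procedure $\phi$ of level $\alpha$ induces two kinds of components. The first freezes the other families at their values in a point $z$. The second leaves them free, except that their $p$-values in a set $T\subseteq N$ must exceed $\alpha$:
\begin{align*}
\phi_i^z(y)&=\phi(y,z^{(-i)})\cap F_i,\\
\phi_{i,T}(y)&=\bigcup\bigl\{\phi_i^z(y): z_j>\alpha\text{ for all }j\in T\setminus F_i\bigr\}.
\end{align*}
Let $L_i(z)=\{j\in F_i:z_j>\alpha\}$ be the nominally nonsignificant part of $F_i$.

\begin{proposition}[Budget constraint]\label{prop:budget}
If $\phi$ has level $\alpha$, then
\begin{equation}\label{eq:budgetT}
\sum_{i=1}^m e(\phi_{i,T},T_i)\le\alpha\qquad\text{for every }T\subseteq N.
\end{equation}
In particular, $c(\phi_{i,\varnothing},F_i)\le\alpha$ for every $i$, and
\begin{equation}\label{eq:budget}
\sum_{i=1}^m c\bigl(\phi_i^z,L_i(z)\bigr)\le\alpha\qquad\text{for every }z\in[0,1]^n.
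\end{equation}
\end{proposition}

Inequality~\eqref{eq:budget} says that, on every data set, the error rates attached to the nominally nonsignificant hypotheses add up to at most $\alpha$. No monotonicity, symmetry or stepwise form is assumed.

\section{Main Results}\label{sec:main}

We first compare power for independent families and then for dependent families. We then consider the stronger requirement that no rejection be lost.

\subsection{Independent families}

The construction uses a gate that charges each family for its nominally nonsignificant hypotheses.

\begin{algorithm}[htbp]
\caption{Budgeted gate}\label{alg:gate}
\begin{flushleft}
\textbf{Initialization.} Fix a budget $b>0$ and Borel components $\chi_1,\dots,\chi_m$ with $c(\chi_i,F_i)\le\alpha$.

\medskip
\textbf{Testing.} For $i=1,\dots,m$, the gate is open at $F_i$ if
\[
\sum_{l<i}c\bigl(\chi_l,L_l(p)\bigr)<b\alpha .
\]
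If it is open, reject $\chi_i(p^{(i)})$. Otherwise reject nothing in $F_i$.
\end{flushleft}
\end{algorithm}

\begin{proposition}\label{prop:gate}
Algorithm~\ref{alg:gate} is one-pass, and its FWER is at most $(b+2\sqrt b+2)\alpha$.
\end{proposition}

Now let $\phi$ have level $\alpha$, and let $P$ be a design law under which $p^{(1)},\dots,p^{(m)}$ are independent. Dependence within a family is unrestricted. For $j\in F_i$, define the conditional power
\[
\pi_j(y)=P\bigl\{j\in\phi(y,p^{(-i)})\bigr\},\qquad y\in[0,1]^{F_i}.
\]
Put $\eps_r=2^{-2^r}$ for $r\ge0$.

\begin{algorithm}[htbp]
\caption{One-pass replacement for $\phi$, with accuracy parameter $R$}\label{alg:main}
\begin{flushleft}
\textbf{Simulation gate.} For each $i$, draw $z_i$ and $z_i'$ from $P$, with all draws independent of one another and of the data. Run Algorithm~\ref{alg:gate} with $b=6$ and
\[
\chi_i(y)=\phi_i^{z_i}(y)\cup\phi_i^{z_i'}(y).
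\]

\textbf{Threshold gates.} For each $r=1,\dots,R$, run Algorithm~\ref{alg:gate} with $b=7$ and
\[
\chi_i(y)=\{j\in F_i:\pi_j(y)\ge1-\eps_{r-1}\}.
\]

\textbf{Decision.} Let $\psi(p)$ be the union of the $R+1$ rejection sets.
\end{flushleft}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\phi$ be any procedure of level $\alpha$, let the families be independent under $P$, and fix any testing order and any integer $R\ge0$. Every draw of Algorithm~\ref{alg:main} is a one-pass procedure with FWER at most $15(R+1)\alpha$ under arbitrary dependence. Under $P$, for every $j\in F_i$ and every $y$,
\begin{equation}\label{eq:main}
\Pr\{j\in\psi(p)\mid p^{(i)}=y\}\ \ge\ \min\bigl\{\pi_j(y),\,1-2^{-2^R}\bigr\}.
\end{equation}
In particular, each hypothesis retains at least a fraction $1-2^{-2^R}$ of its power. If $\phi$ is monotone, so is every draw.
\end{theorem}

\begin{proof}[Proof sketch]
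By \eqref{eq:budget}, the expected total charge in the simulation gate is at most $2\alpha$. That gate therefore matches conditional powers up to $1/2$. Higher conditional powers require gates that almost never close. If a gate admits only rejections that $\phi$ makes with conditional probability at least $1-s$, then \eqref{eq:budget} forces its total charge below $3\alpha$, except with probability $s$. By independence, a budget of $7\alpha$ is exhausted with probability at most $s^2$. Each additional gate thus squares the remaining loss. Appendix~\ref{app:main} gives the full argument.
\end{proof}

\begin{corollary}\label{cor:det}
In the setting of Theorem~\ref{thm:main}, fix nonnegative weights for the hypotheses. Some nonrandomized one-pass procedure with FWER at most $15(R+1)\alpha$ attains at least a fraction $1-2^{-2^R}$ of the weighted power of $\phi$.
\end{corollary}

This follows because some draw is at least as good as the average draw. The next result shows that the doubly exponential rate in Theorem~\ref{thm:main} is optimal, even against a fixed-sequence test.

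\begin{theorem}\label{thm:loglog}
Let $R\ge2$ and $\alpha\le1/R$. There are a fixed-sequence procedure $\phi$ of level $\alpha$, a testing order and a design law with independent $p$-values such that the following holds. Every random design that retains a fraction $1-2^{-2^R}$ of the power of each hypothesis has FWER at least $\frac23(R-1)\alpha$. The same is true if each power may fall by $2^{-2^R}$.
\end{theorem}

\paragraph{Relationship to online testing and prophet inequalities.}
For singleton families with threshold tests, Algorithm~\ref{alg:gate} pays for a threshold only when the $p$-value is large. This accounting comes from the adaptive spending rule of \citet{tian2021}, whose guarantees assume independence or local dependence. Proposition~\ref{prop:gate} allows arbitrary dependence and general components.

Theorem~\ref{thm:main} is a prophet inequality in the spirit of \citet{ks1977}. Replacing a budget by its expectation, simulating unseen inputs and using additive supporting weights are established techniques in that field \citep{alaei2014,fgl2015}. \citet{brustle2024} found a $\log\log(1/\eps)$ rate in a different problem, where an online selector receives extra independent copies of the data. Here there are no extra data, and no feasibility constraint is given in advance. Proposition~\ref{prop:budget} derives one from error control alone. Its proof places errors on disjoint events, as in the sharpness arguments of \citet{lr2005}.

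\subsection{Dependent families}

Without independence, a procedure with feedback can reject almost everything while every one-pass procedure of comparable level rejects almost nothing.

\begin{theorem}\label{thm:dependent}
Let $m\ge2$ and $\alpha\le4/m$. There are $m$ families of equal size, a monotone procedure of level $\alpha$ and a design law under which this procedure has power at least $1-2^{-2^m}$ for every hypothesis. Yet, in every testing order, every random design with FWER at most $K\alpha$ has average power at most
\[
\frac{8K}{m}+2^{-2^m}.
\]
\end{theorem}

A factor $m$ always suffices, by Theorem~\ref{thm:sqrt} below, so the rate is sharp. In the example, the nonsignificant hypotheses lie on a random curve over a finite field. Four points suffice to determine which curves contain a given set of true nulls, so a procedure that sees all the data pays for only four tests. A tower of subfields forces a one-pass procedure to pay again in each family.

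\subsection{Reproducing every rejection}

For Bonferroni procedures, the cost of containment has a closed form. Let $w_j(I)\ge0$, for $j\in I\subseteq N$, satisfy $\sum_{j\in I}w_j(I)\le1$ and $w_j(I)\le w_j(J)$ whenever $j\in J\subseteq I$. The associated \emph{sequentially rejective procedure} starts with $I=N$ and repeatedly rejects and removes any $j\in I$ with $p_j\le\alpha w_j(I)$ \citep{hbm2007}. In particular, a zero $p$-value is always rejected. The result does not depend on the order of removal. This class includes the graphs of \citet{bretz2009}.

\begin{proposition}\label{prop:exact}
The smallest FWER of a one-pass procedure that contains the sequentially rejective procedure is $\min(1,\kappa\alpha)$, where
\[
\kappa=\max_{I\subseteq N}\ \sum_{i=1}^m\sum_{j\in I_i}w_j(I_{\le i}).
\]
\end{proposition}

A fixed-sequence test on $m$ singleton families has $\kappa=1$ in its own order and $\kappa=m$ in the reverse order. The next theorem shows how much a good order achieves in general.

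\begin{theorem}\label{thm:sqrt}
\begin{enumerate}
\item[(i)] Let $\phi$ be any procedure of level $\alpha$. In every testing order, the smallest one-pass procedure containing $\phi$ has FWER at most $m\alpha$. In some order of the families, its FWER is at most $2\ee\sqrt n\,\alpha$. For $t>0$, its FWER is at most $(2\ee\sqrt n+t)\alpha$ in all but a fraction $\ee^{-t}$ of the orders.
\item[(ii)] Suppose that $m$ divides $n$. The hypotheses of the two-way chain can be split into $m$ equal families so that, in every testing order, $\kappa\ge\min(m,\sqrt n)/\sqrt8$.
\end{enumerate}
\end{theorem}

The proof of (i) is a weighted version of the first-moment bound for monotone subsequences of a random permutation \citep{hammersley1972}. Part (ii) uses the theorem of \citet{es1935}.

\section{The Examples Revisited}\label{sec:examples}

The procedure of \citet{qgs2016} is specified by initial levels $\alpha_i\ge0$ with sum $\alpha$ and by transfer coefficients $g_{li}\ge0$ from $F_l$ to $F_i$, with $g_{ll}=0$ and $\sum_i g_{li}\le1$. If $I$ is the unrejected set and $r_l=1-|I_l|/|F_l|$, its family levels settle at
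\begin{equation}\label{eq:qgs}
a_i(I)=\alpha_i+\sum_{l<i}r_lg_{li}\,a_l(I)+\sum_{l>i}r_lg_{li}\,\alpha_l .
\end{equation}
Its working levels never exceed these values and equal them at termination, unless everything has been rejected. It therefore agrees with the sequentially rejective procedure with $w_j(I)=a_i(I)/(\alpha|F_i|)$ for $j\in I_i$.

\begin{corollary}\label{cor:qgs}
For this procedure,
\[
\kappa=1+\frac1\alpha\sum_{i<l}g_{li}\alpha_l\ \le\ 2 .
\]
\end{corollary}

In Example~\ref{ex:two}, $\kappa=1.2$. A one-pass procedure can keep every rejection at level $0.06$, and at no smaller level. The three-family example of \citet{qgs2016} has allocations $(\alpha/2,\alpha/3,\alpha/6)$ and off-diagonal coefficients $1/2$, which give $\kappa=4/3$.

The factor is small because backward transfers in \eqref{eq:qgs} use only the initial allocations. Full recycling can be worth much more. With singleton families, Holm's procedure has $\kappa=1+\frac12+\dots+\frac1n$ in every order. The chain of Example~\ref{ex:chain} has $\kappa\ge\sqrt{n/8}$ in every order, so this simple graph already attains the worst possible rate.

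\section{A Common-Factor Extension}\label{sec:factor}

Families evaluated on the same patients are usually correlated. Call $P$ a \emph{common-factor law} if
\[
p^{(i)}=Y_i(\theta,\xi_i),\qquad i=1,\dots,m,
\]
where $\theta,\xi_1,\dots,\xi_m$ are independent, $\theta$ is uniform on $(0,1)$, and every coordinate of $Y_i$ is nonincreasing in $\theta$. This covers one-sided Gaussian tests with between-family correlation $\rho_B\ge0$ and within-family correlation $\rho_W\ge\rho_B$. In particular, it covers the simulation model of \citet{qgs2016}.

\begin{theorem}\label{thm:factor}
\begin{enumerate}
\item[(i)] Let $\phi$ be monotone and of level $\alpha$, let $P$ be a common-factor law, and let $0<\eps<1$. In every testing order, there is a random design that lowers the power of each hypothesis by at most $\eps$, and whose draws all have FWER at most $250\alpha/\eps$.
\item[(ii)] Let $m\ge2$, $\eps=1/(3m)$ and $\alpha\le m^{-2}$. For some such $\phi$, $P$ and testing order, every random design with this power guarantee has FWER at least $\alpha/(9\eps)$.
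\end{enumerate}
\end{theorem}

The design in (i) combines copies of Algorithm~\ref{alg:main} built at finitely many values of the factor. The factor itself need not be observed.

\section{Concluding Remarks}\label{sec:conclusion}

The worth of retesting depends on what is known at the design stage. At a specified independent alternative, the power of any valid procedure can be matched to a fixed accuracy in one pass, at a cost that does not grow with the problem. The same holds for monotone procedures at common-factor alternatives. The cost grows when every possible data set must be covered, or when the families have more intricate dependence.

The level factor is a unit of comparison and does not justify testing above the nominal level. Our absolute constants are large, so the bounds of Theorems~\ref{thm:main} and~\ref{thm:factor} improve on the factor $m$ only when there are many families. For small Bonferroni designs, Proposition~\ref{prop:exact} is the relevant result. We do not claim that Algorithm~\ref{alg:main} can be computed efficiently for arbitrary $\phi$, or that it preserves logical restrictions built into $\phi$. Procedures that need positive dependence for validity are covered only at their worst-case level.

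The families in Theorem~\ref{thm:dependent} have doubly exponential size. The worst-case cost of matching average power under general dependence remains open for families of moderate size.

\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

Projections of Borel sets are universally measurable. This gives the measurability of $z\mapsto c(\phi_i^z,J)$ and of the procedure in Theorem~\ref{thm:sqrt}(i). The latter is Borel if $\phi$ is monotone, since it then amounts to setting later $p$-values to zero.

\subsection{Properties of error rate functions}

\begin{lemma}\label{lem:erf}
Let $\chi,\chi'$ be components for $F_i$, and let $J\subseteq F_i$.
\begin{enumerate}
\item[(i)] The supremum, over $J$-null laws, of the outer probability of $\{\chi(y)\cap J\ne\varnothing\}$ equals $e(\chi,J)$.
\item[(ii)] The function $c(\chi,J)$ is nondecreasing in both arguments, and $c(\chi\cup\chi',J)\le c(\chi,J)+c(\chi',J)$.
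\item[(iii)] There are \emph{supporting weights} $x_j\ge0$, $j\in J$, with
\[
\sum_{j\in J}x_j=c(\chi,J),\qquad \sum_{j\in J\cap A}x_j\le c(\chi,A)\quad\text{for all }A\subseteq F_i.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A packing becomes a $J$-null law when the remaining mass is placed at $(1,\dots,1)$. This gives one inequality.

Conversely, fix a $J$-null law and $\eta>0$. The coordinates in $J$ are almost surely positive. Partition the points with positive $J$-coordinates into countably many cells, according to the intervals $((1+\eta)^{-k-1},(1+\eta)^{-k}]$ that contain those coordinates. In each cell that meets the error event, choose an error point and a label, and assign it mass $\Pr(\text{cell})/(1+\eta)$. If the chosen point has $j$th coordinate at most $u$, then $y_j\le(1+\eta)u$ throughout its cell. Every finite collection of these atoms is therefore a $J$-packing. The chosen cells have total probability at most $(1+\eta)e(\chi,J)$. Let $\eta\to0$.

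(ii) Monotonicity is immediate. A packing for $\chi\cup\chi'$ splits into one for $\chi$ and one for $\chi'$.

(iii) Choose $J'\subseteq J$ with $e(\chi,J')=c(\chi,J)$. For a $J'$-packing, let $x_j$ be the total mass with label $j$. The atoms with labels in $A$ form a $(J'\cap A)$-packing, which gives the inequalities. Take packings whose masses tend to $c(\chi,J)$, and pass to a convergent subsequence of the vectors $x$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:budget}}

\begin{proof}
Suppose that \eqref{eq:budgetT} fails. Choose a $T_i$-packing for each $\phi_{i,T}$ so that the combined mass exceeds $\alpha$. Extend each atom $(x_k,y_k,j_k)$ of family $i$ to a point $z\in[0,1]^n$ with
\[
z^{(i)}=y_k,\qquad j_k\in\phi(z),\qquad z_j>\alpha\ \text{ for }j\in T\setminus F_i .
\]
There are finitely many atoms. We can therefore choose $\alpha'\in(\alpha,1)$ smaller than the combined mass and smaller than all these coordinates $z_j$, $j\in T\setminus F_i$. Scale the masses down to total $\alpha'$, and put mass $1-\alpha'$ at $(1,\dots,1)$.

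Let $j\in T_i$. If $u<\alpha'$, only atoms of family $i$ can have $j$th coordinate at most $u$, and their mass is at most $u$ by the packing condition. If $\alpha'\le u<1$, then $\Pr(p_j\le u)\le\alpha'\le u$. The law is thus $T$-null. Under it, $\phi$ rejects a member of $T$ with probability at least $\alpha'>\alpha$, a contradiction.

If $T\subseteq F_i$, then $\phi_{i,T}=\phi_{i,\varnothing}$. Hence $c(\phi_{i,\varnothing},F_i)\le\alpha$. Finally, given $z$, choose $T_i\subseteq L_i(z)$ with $e(\phi_i^z,T_i)=c(\phi_i^z,L_i(z))$, and let $T=\bigcup_iT_i$. Then $\phi_i^z\subseteq\phi_{i,T}$, so \eqref{eq:budget} follows from \eqref{eq:budgetT}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:gate}}

\begin{proof}
The one-pass property holds by construction. Fix an $I$-null law. Let $k$ be the first index at which
\[
X=\sum_{i\le k}c(\chi_i,I_i)
\]
reaches $(b+\sqrt b)\alpha$, and let $k=m$ if there is no such index. By Lemma~\ref{lem:erf}(i), a false rejection in $F_1,\dots,F_k$ has probability at most $X\le(b+\sqrt b+1)\alpha$.

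Suppose that $k<m$. Take supporting weights $x_j$ for each pair $(\chi_i,I_i)$, $i\le k$. They sum to $X$. If the gate is open at a later family, then
\[
\sum_{j\in I_{\le k}}x_j\ind\{p_j>\alpha\}\le\sum_{i\le k}c\bigl(\chi_i,L_i(p)\bigr)<b\alpha .
\]
Hence $\sum_{j\in I_{\le k}}x_j\ind\{p_j\le\alpha\}>X-b\alpha$. This sum has expectation at most $\alpha X$. By Markov's inequality, the event has probability at most
\[
\frac{\alpha X}{X-b\alpha}\le(1+\sqrt b)\alpha .
\]
Adding the two bounds proves the result.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
\textit{(i) Error control and monotonicity.}
Every component in Algorithm~\ref{alg:main} is contained in $\phi_{i,\varnothing}$. It therefore satisfies $c(\chi_i,F_i)\le\alpha$, by Proposition~\ref{prop:budget}. Since $7+2\sqrt7+2<15$, each gate has FWER at most $15\alpha$, whatever the draws. Their union is one-pass and has FWER at most $15(R+1)\alpha$.

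If $\phi$ is monotone, so are the components. Lowering $p$ also shrinks the sets $L_i(p)$ and reduces the charges. Thus $\psi$ is monotone.

\medskip\noindent\textit{(ii) The simulation gate.}
By independence of the families, $(p^{(i)},z_i^{(-i)})$ has law $P$, and the same holds for $z_i'$. Lemma~\ref{lem:erf}(ii) and \eqref{eq:budget} give
\[
\E\sum_ic\bigl(\chi_i,L_i(p)\bigr)\le2\,\E\sum_ic\bigl(\phi_i^p,L_i(p)\bigr)\le2\alpha .
\]
The gate is therefore open at $F_i$ with probability at least $2/3$. This event is independent of $(p^{(i)},z_i,z_i')$. Write $\pi=\pi_j(y)$. Given $p^{(i)}=y$, the gate rejects $H_j$ with probability at least
\begin{equation}\label{eq:bulk}
\tfrac23(2\pi-\pi^2)\ge\min(\pi,\tfrac12).
\end{equation}

\medskip\noindent\textit{(iii) The threshold gates.}
Fix $r\ge1$ and put $s=\eps_{r-1}\le1/2$. The charges $W_i=c(\chi_i,L_i(p))$ are independent and lie in $[0,\alpha]$. Let $W=\sum_iW_i$. We first show that
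\begin{equation}\label{eq:excess}
\E(W-\alpha)_+\le2s\alpha .
\end{equation}

Fix $\eta>0$. For each $i$ and each $J\subseteq F_i$, choose a $J'$-packing for $\chi_i$, with $J'\subseteq J$, whose mass is at least $c(\chi_i,J)-\eta$. Let $M_i$ be the mass of the packing chosen for $J=L_i(p)$. Let $G_i\le M_i$ be the mass of those of its atoms that satisfy $j_k\in\phi(y_k,p^{(-i)})$. These atoms form a packing for $\phi_i^p$, so $\sum_iG_i\le\alpha$ by \eqref{eq:budget}.

The selected packing depends only on $p^{(i)}$, and each of its atoms has $\pi_{j_k}(y_k)\ge1-s$. Independence gives $\E(G_i\mid p^{(i)})\ge(1-s)M_i$. With $M=\sum_iM_i$, it follows that $\E M\le\alpha/(1-s)\le2\alpha$ and
\[
\E(M-\alpha)_+\le\E\sum_i(M_i-G_i)\le s\,\E M\le2s\alpha .
\]
Since $W\le M+m\eta$, letting $\eta\to0$ proves \eqref{eq:excess}.

Markov's inequality now yields $\Pr(W\ge3\alpha)\le s$. When the partial sums of the $W_i$ first reach $3\alpha$, they are below $4\alpha$. For the total to reach $7\alpha$, the remaining terms must sum to at least $3\alpha$. Conditional on the index of first passage, those terms have their original joint law, so this has probability at most $s$. Therefore
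\[
\Pr(W\ge7\alpha)\le s^2=\eps_r .
\]
Whether the gate is open at $F_i$ is independent of $p^{(i)}$. If $\pi_j(y)\ge1-\eps_{r-1}$, gate $r$ thus rejects $H_j$ with conditional probability at least $1-\eps_r$.

\medskip\noindent\textit{(iv) Combining the gates.}
If $R=0$ or $\pi<1/2$, then \eqref{eq:main} follows from \eqref{eq:bulk}. Otherwise, take the largest $r\in\{1,\dots,R\}$ with $\pi\ge1-\eps_{r-1}$. Either $r=R$ or $\pi<1-\eps_r$. In both cases, step (iii) gives \eqref{eq:main}. Finally, $\min(\pi,1-\eps_R)\ge(1-\eps_R)\pi$, which gives the statement on power.
\end{proof}

\subsection{A lower bound for one-pass procedures}

Fix $a\in(0,1)$. For $S\subseteq N$, let $Q_S$ be the law with independent coordinates that are uniform on $[0,a]$ for $j\in S$ and uniform on $(a,1]$ otherwise.

\begin{lemma}\label{lem:tri}
Let $j_l\in F_{i_l}$, $l=1,\dots,k$, with $i_1<\dots<i_k$ and $ka\le1$. Suppose that $j_l\in S^l$ and $j_h\notin S^l$ for $h<l$. Then every random design $\psi$ satisfies
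\[
\FWER(\psi)\ge a\sum_{l=1}^kQ_{S^l}\{j_l\in\psi(p)\}.
\]
\end{lemma}

\begin{proof}
Consider the mixture that gives weight $a$ to each $Q_{S^l_{\le i_l}}$ and weight $1-ka$ to $Q_\varnothing$. The coordinate $p_{j_l}$ lies in $[0,a]$ in the $l$th component and in no other. It is therefore exactly uniform, and the mixture is $\{j_1,\dots,j_k\}$-null. Since $\psi$ is one-pass, it rejects $H_{j_l}$ in the $l$th component with the same probability as under $Q_{S^l}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:loglog}}

\begin{proof}
Take $m=R-1$ singleton families $F_j=\{j\}$, and let $a=\alpha$. Let $\phi$ be the fixed-sequence test in the order $H_m,\dots,H_1$. Put $\beta_j=8^{-2^{j-1}}$. Under the design law, the $p_j$ are independent. Each is uniform on $(\alpha,1]$ with probability $\beta_j$, and uniform on $[0,\alpha]$ otherwise.

The procedure $\phi$ misses $H_j$ with probability at most $\sum_{l\ge j}\beta_l\le8\beta_j/7$. Also $\eps_R\le\beta_m\le\beta_j$. Under either power guarantee, $\psi$ therefore misses $H_j$ with probability at most $15\beta_j/7$.

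The event $\{p_1,\dots,p_{j-1}>\alpha,\ p_j\le\alpha\}$ has probability
\[
\beta_1\cdots\beta_{j-1}(1-\beta_j)=8\beta_j(1-\beta_j)\ge7\beta_j .
\]
Given this event, $\psi$ rejects $H_j$ with probability at least $1-15/49>2/3$. Since $\psi$ is one-pass, this conditional probability equals $Q_{\{j\}}\{j\in\psi(p)\}$. Lemma~\ref{lem:tri} with $S^j=\{j\}$ gives $\FWER(\psi)\ge\frac23m\alpha$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dependent}}

\begin{proof}
Put $q_r=2^{2^r}$. Let $\mathbb F$ be the field with $q_m$ elements. It has the tower of subfields
\[
\mathbb K_r=\{\mu\in\mathbb F:\mu^{q_r}=\mu\},\qquad r=0,\dots,m.
\]
A \emph{curve of type} $r\in\{0,\dots,m-1\}$ is a set
\[
\{(u,\ tu^{q_r}+t'):u\in\mathbb F\},\qquad t\ne0,\ t'\in\mathbb F .
\]
The map $u\mapsto u^{q_r}$ is a field automorphism. Hence two distinct points $x$ and $x+d$ of $\mathbb F^2$ lie on a common curve only if $d_1d_2\ne0$. In that case they lie on exactly one curve of each type, namely
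\[
C_r(x,d)=\{x+(\mu d_1,\ \mu^{q_r}d_2):\mu\in\mathbb F\}.
\]

\medskip\noindent\textit{(i) Four points suffice.}
We claim that every nonempty $X\subseteq\mathbb F^2$ has a subset $T$ of at most four points such that every curve containing $T$ contains $X$. This is clear if $|X|=1$, or if two points of $X$ lie on no common curve. Otherwise, fix distinct $x,x+d\in X$.

For $z=x+(\mu d_1,\nu d_2)$, define
\[
\tau(z)=\{r:z\in C_r(x,d)\}=\{r:\nu=\mu^{q_r}\}.
\]
Suppose that $r<r'$ both lie in $\tau(z)$. Then $\mu$ is fixed by $\sigma^{2^{r'}-2^r}$, where $\sigma$ is the squaring automorphism, of order $2^m$. Since $\gcd(2^{r'}-2^r,2^m)=2^r$, we get $\mu\in\mathbb K_r$ and $\nu=\mu$. Hence $\tau(z)$ contains every type from $r$ onward.

Each $\tau(z)$ therefore either has at most one element or is a final segment of $\{0,\dots,m-1\}$. The intersection of any nonempty collection of such sets equals the intersection of at most two of them. Choose two points of $X$ that realize $\bigcap_{z\in X}\tau(z)$. Together with $x$ and $x+d$, they form the required set $T$.

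\medskip\noindent\textit{(ii) The procedure and the design law.}
Let each family be a copy of $\mathbb F^2$, and put $a=\alpha/4$. For a curve $C$, let $S(C)\subseteq N$ consist of all copies of points outside $C$. Define the monotone procedure
\[
\phi(p)=\bigcup\{S(C):p_j\le a\text{ for all }j\in S(C)\}.
\]
Given a nonempty set $I$ of true nulls, apply step (i) to the set of points represented in $I$. Choose one true null for each point of $T$. If these $p$-values all exceed $a$, every curve in the union contains $T$, so no member of $I$ is rejected. Thus $\FWER(\phi)\le4a=\alpha$.

For the design law, choose $(r,t,t')$ uniformly, let $C$ be the corresponding curve, and draw $p$ from $Q_{S(C)}$. A given point lies on $C$ with probability $1/q_m$. Every hypothesis therefore has power at least $1-1/q_m$.

\medskip\noindent\textit{(iii) One-pass procedures.}
The construction is symmetric in the families, so their order is immaterial. Let $\psi$ be a random design with FWER at most $K\alpha$. Choose a uniform curve $C$ of type $r$ and a uniform point outside it. Let $\rho(i,r)$ be the probability that $\psi$ rejects the copy of this point in $F_i$ when $p\sim Q_{S(C)}$.

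Fix $\lambda_r\in\mathbb K_{r+1}\setminus\mathbb K_r$ for $r=0,\dots,m-1$. Draw $x\in\mathbb F^2$ and $d\in(\mathbb F\setminus\{0\})^2$ uniformly and independently. Put $z_r=x+\lambda_rd$ and $C_r=C_r(x,d)$. For $h<r$ we have $\lambda_h\in\mathbb K_r$, so $z_h\in C_r$.

The coefficients of $C_r$ are $t=d_2/d_1^{q_r}$ and $t'=x_2-tx_1^{q_r}$. The variables $t,t',x_1,d_1$ are independent and uniform on their ranges. The first coordinate of $z_r$ is $x_1+\lambda_rd_1$, and its vertical displacement from $C_r$ is
\[
(\lambda_r-\lambda_r^{q_r})\,t\,d_1^{q_r}.
\]
Given $(t,t')$, this displacement is uniform on $\mathbb F\setminus\{0\}$, and the first coordinate is uniform and independent of it. Thus $C_r$ is a uniform curve of type $r$, and $z_r$ is a uniform point outside it.

Fix an integer $f$. For each type $r$ with $1\le f+r\le m$, take the copy of $z_r$ in $F_{f+r}$ and the set $S(C_r)$. These satisfy the conditions of Lemma~\ref{lem:tri}. Averaging over $(x,d)$ gives
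\[
\sum_{r:\,1\le f+r\le m}\rho(f+r,r)\le\frac{K\alpha}{a}=4K.
\]
The pairs $(i,r)$ lie on $2m-1$ such diagonals. The average power of $\psi$ is therefore at most
\[
\frac1{m^2}\sum_{i,r}\rho(i,r)+\frac1{q_m}\le\frac{8K}m+2^{-2^m}.\qedhere
\]
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:exact} and Corollary~\ref{cor:qgs}}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
For $j\in I_i$, put $\tilde w_j(I)=w_j(I_{\le i})\ge w_j(I)$. These weights are monotone, and their sequentially rejective procedure contains the original one. It is one-pass, because its thresholds in $F_i$ do not involve later families. If $I$ is the set of true nulls, a first false rejection requires $p_j\le\alpha\tilde w_j(I)$ for some $j\in I$. Its FWER is therefore at most $\min(1,\kappa\alpha)$.

Conversely, let $I$ attain $\kappa$. For $j\in I_i$, let $z^j$ have coordinate $\alpha\tilde w_j(I)$ at $j$, ones on $I\setminus\{j\}$ and zeros elsewhere. If its coordinates in families after $F_i$ are changed to zero, the original procedure removes everything outside $I_{\le i}$ and rejects $H_j$. Any one-pass procedure that contains it must therefore reject $H_j$ at $z^j$.

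Give $z^j$ mass $\alpha\tilde w_j(I)/\max(1,\kappa\alpha)$, and place the remaining mass at $(1,\dots,1)$. This law is $I$-null, and the error probability is at least $\min(1,\kappa\alpha)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:qgs}]
Fix $I$, and put $\tilde a_i=a_i(I_{\le i})$ and $\alpha_i'=\alpha_i+\sum_{l>i}g_{li}\alpha_l$. For $l<i$ we have $a_l(I_{\le i})\le\tilde a_l$. Hence \eqref{eq:qgs} gives
\[
\tilde a_i\le\alpha_i'+\sum_{l<i}r_lg_{li}\tilde a_l .
\]
Summing over $i$ and using $\sum_ig_{li}\le1$ yields $\sum_i(1-r_i)\tilde a_i\le\sum_i\alpha_i'$. The left side is $\alpha$ times the sum in the definition of $\kappa$. Equality holds for $I=N$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sqrt}}

\begin{proof}
\textit{(i) Upper bound.}
Fix an order. The smallest one-pass procedure containing $\phi$ is given by
\[
\psi(p)\cap F_i=\bigcup\{\phi(z)\cap F_i:z^{(l)}=p^{(l)}\text{ for }l\le i\}.
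\]
Fix an $I$-null law and a set $T\subseteq I$. If $p_j>\alpha$ for all $j\in T$, then $\psi(p)\cap F_i\subseteq\phi_{i,T_{<i}}(p^{(i)})$. By Lemma~\ref{lem:erf}(i),
\begin{equation}\label{eq:sentinel}
\Pr\{\psi(p)\cap I\ne\varnothing\}\le\alpha|T|+\sum_ic(\phi_{i,T_{<i}},I_i).
\end{equation}
Each term of the sum is at most $\alpha$. Taking $T=\varnothing$ gives the bound $m\alpha$.

Now choose $T$ at random, one family at a time. Given $T_{<i}$, take supporting weights $x_j$ for $(\phi_{i,T_{<i}},I_i)$. Add at most one element of $I_i$ to $T$, choosing $j$ with probability $x_j/\alpha$. The two terms on the right of \eqref{eq:sentinel} then have the same expectation. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\Pr\{\psi(p)\cap I\ne\varnothing\}\le2\alpha\,\E|T|\le\alpha\log\E\,\ee^{2|T|}.
\end{equation}

Let $\mathcal S$ be the class of subsets of $N$ with at most one element in each family. Write $i(j)$ for the family of $j$. For $j\in S\in\mathcal S$, put
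\[
v_j(S)=e(\phi_{i(j),S},\{j\})/\alpha .
\]
These numbers do not depend on the testing order, and $\sum_{j\in S}v_j(S)\le1$ by \eqref{eq:budgetT}. By Lemma~\ref{lem:erf}(iii), the conditional probability of adding $j\in I_i$ is at most $v_j(T_{<i}\cup\{j\})$. Therefore
\[
\E\,\ee^{2|T|}\le Z:=\sum_{S\in\mathcal S}\ee^{2|S|}\prod_{j\in S}v_j(S_{\le i(j)}).
\]
The quantity $Z$ does not depend on $I$ or on the law. Hence \eqref{eq:jensen} gives $\FWER(\psi)\le\alpha\log Z$.

For a fixed $S$ of size $s$, the products over its $s!$ orderings sum to at most $1$. This follows by induction on $s$, on grouping the orderings by their last element $j$ and using $\sum_jv_j(S)\le1$. For a uniformly random order of the families, we obtain
\[
\E Z\le\sum_{s\ge0}\binom ns\frac{\ee^{2s}}{s!}\le\sum_{s\ge0}\Bigl\{\frac{(\ee\sqrt n)^s}{s!}\Bigr\}^2\le\exp(2\ee\sqrt n).
\]
Some order has $Z\le\E Z$, and Markov's inequality gives the last assertion.

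\medskip\noindent\textit{(ii) Lower bound.}
The two-way chain has weights
\[
w_j(I)=\tfrac12\ind\{j=\min I\}+\tfrac12\ind\{j=\max I\}.
\]
Label the families $1,\dots,m$, and let the $t$th member of family $i$ be $(t-1)m+i$. Consider any testing order. Split it into $h=\min(m,n/m)$ consecutive segments, with lengths $\ell_t\ge m/(2h)$. Let $U_t$ and $D_t$ be the lengths of the longest increasing and decreasing subsequences of labels in segment $t$. The Erd\H os--Szekeres theorem gives $U_tD_t\ge\ell_t$, so $U_t+D_t\ge2\sqrt{\ell_t}$.

Form $I^+$ from the $t$th members of the families in the increasing subsequence of segment $t$, for all $t$. Form $I^-$ from the $(h+1-t)$th members of the families in the decreasing subsequence. Along the testing order, $I^+$ increases and $I^-$ decreases. Each of their elements therefore contributes at least $1/2$ to the sum defining $\kappa$. Consequently,
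\[
\kappa\ge\frac{|I^+|+|I^-|}4\ge\frac12\sum_{t=1}^h\sqrt{\ell_t}\ge\sqrt{\frac{hm}8}=\frac{\min(m,\sqrt n)}{\sqrt8}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:factor}}

\begin{proof}
\textit{(i) Upper bound.}
Put $\eps_{-1}=1$ and $k_r=\lceil2^{r+1}\eps_{r-1}/\eps\rceil$ for $r\ge0$. For each $r$ and each $l=1,\dots,k_r-1$, apply Theorem~\ref{thm:main} with $R=r$ to the law obtained by fixing $\theta=l/k_r$. Let $\psi$ be the union of these procedures. There are finitely many, because $k_r=1$ for large $r$. Every draw has FWER at most
\[
\frac{15\alpha}{\eps}\sum_{r\ge0}(r+1)2^{r+1}\eps_{r-1}
\le\frac{15\alpha}{\eps}\,(2+4+6+4+0.625+0.01)<\frac{250\alpha}{\eps}.
\]

Fix $j\in F_i$ and condition on $\xi_i$. Let $u(\theta)$ be the conditional probability that $\phi$ rejects $H_j$ given $(\theta,\xi_i)$. It is nondecreasing in $\theta$. Decompose it as
\[
u=\sum_{r\ge0}d_r,\qquad d_r=\bigl\{\min(u,1-\eps_r)-(1-\eps_{r-1})\bigr\}_+ .
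\]
Each $d_r$ is nondecreasing and lies in $[0,\eps_{r-1}-\eps_r]$. Set $d_r(0)=0$ and $\theta_r=\lfloor k_r\theta\rfloor/k_r$.

The procedures in the union are monotone. Whenever $\theta_r>0$, inequality \eqref{eq:main} therefore gives
\[
\Pr\{j\in\psi(p)\mid\theta,\xi_i\}\ge\min\{u(\theta_r),1-\eps_r\}.
\]
Apply this to the largest $r$ with $d_r(\theta_r)>0$, if there is one. The right side then equals $1-\eps_{r-1}+d_r(\theta_r)$. Since the terms with smaller indices sum to at most $1-\eps_{r-1}$, we obtain in all cases
\[
\Pr\{j\in\psi(p)\mid\theta,\xi_i\}\ge\sum_{r\ge0}d_r(\theta_r).
\]
By monotonicity of $d_r$,
\[
\int_0^1d_r(\theta_r)\,d\theta=\frac1{k_r}\sum_{l=1}^{k_r-1}d_r(l/k_r)\ge\int_0^1d_r(\theta)\,d\theta-\frac{\eps_{r-1}}{k_r}.
\]
The total loss is at most $\sum_r\eps_{r-1}/k_r\le\eps$. Averaging over $\xi_i$ completes the proof of (i).

\medskip\noindent\textit{(ii) Lower bound.}
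Take $m$ singleton families, let $a=\alpha$, and let $\phi$ be the fixed-sequence test in the order $H_m,\dots,H_1$. Put $\tau=m-\lfloor m\theta\rfloor$, which is uniform on $\{1,\dots,m\}$. With independent uniform $\xi_j$, let $p_j=\alpha\xi_j$ for $j\ge\tau$ and $p_j=\alpha+(1-\alpha)\xi_j$ otherwise. This is a common-factor law, and $\phi$ has power $j/m$ for $H_j$.

Let $\psi$ satisfy the power guarantee. Write $\alpha'=\FWER(\psi)$ and $\rho_j=Q_{\{j,\dots,m\}}\{j\in\psi(p)\}$. Given $\tau>j$, the law of $p$ is $\{j\}$-null, so $\psi$ rejects $H_j$ with probability at most $\alpha'$. Hence
\[
\frac jm-\frac1{3m}\le\frac{j-1}m+\frac{\rho_j}m+\alpha',
\]
and so $\rho_j\ge\frac23-m\alpha'$. Lemma~\ref{lem:tri} with $S^j=\{j,\dots,m\}$ gives $\alpha'\ge\frac23m\alpha-m^2\alpha\alpha'$. Since $m^2\alpha\le1$, we conclude that $\alpha'\ge m\alpha/3=\alpha/(9\eps)$.
\end{proof}

\end{document}
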